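# ON NETWORKS OF THRESHOLD ELEMENTS WITH FEW FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The least number of fixed points that a homogeneous algebraic threshold network of degree $d$ on $n$ units can have is investigated. For $n\ge 2d+2$ this number is shown to be one when $d$ is even and two when $d$ is odd. For $n=d+1$, in contrast, half of all states are fixed. The transition from few fixed points to many is located to within a bounded number of units: it occurs at $n=d+2\alpha(d)+O(1)$, where $\alpha$ is the inverse Ackermann function. Above this window, networks with at most two fixed points are constructed. Below it, every choice of interactions is shown to leave at least $2^n/n$. For fixed $n-d$ a positive fraction of all states must be fixed, and the least such fraction is placed in the Ackermann hierarchy to within a bounded number of levels.

## 1 INTRODUCTION

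Baldi and Venkatesh [1] ask how many prescribed states a homogeneous network of degree $d$ can hold as fixed points, and how many fixed points a random network has. We ask here how *few* it can have. Can the interactions be programmed to hold one memory and nothing else?

For $d=1$ the outer-product rule does this, up to the unavoidable reversal of all signs. For higher degrees it fails badly. With $d=2$ and the single memory $(1,\dots,1)$, the Hamiltonian is $-(S^3-(3n-2)S)/6$, where $S$ is the sum of the spins. A whole layer near $S=-\sqrt n$, containing on the order of $2^n/\sqrt n$ states, is then stable. Homogeneity forbids the obvious remedy of adding a linear term.

We first show that all spurious states can nevertheless be removed when $n\ge2d+2$. We then construct networks with at most two fixed points on only $d+2\alpha(d)+O(1)$ units.

Finally we prove that this count of units is best possible, including the coefficient 2. Removing a bounded number of further units raises the least number of fixed points from at most two to at least $2^n/n$.

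## 2 FIXED POINTS

For $u\in\{-1,1\}^n$ put $u_I=\prod_{i\in I}u_i$, and let $u^{(i)}$ be $u$ with bit $i$ flipped. Call a function *$p$-homogeneous* if it is a linear combination of the $u_I$ with $|I|=p$.

A homogeneous algebraic threshold network of degree $d$, in the sense of [1], is specified by a $(d+1)$-homogeneous function $f=\sum w_Iu_I$, the negative of its Hamiltonian. Units are updated one at a time. Unit $i$ flips when it opposes its field $\sum_{I\ni i}w_Iu_{I\setminus\{i\}}$, that is, when $f(u^{(i)})>f(u)$. The fixed points are therefore the local maxima of $f$, with ties permitted.

**Definition 1** For $1\le d<n$, let $\mu(n,d)$ be the least number of fixed points of a homogeneous algebraic threshold network of degree $d$ on $n$ units.

Throughout, $p=d+1$ and $k=n-p$. Clearly $\mu(d+1,d)=2^d$.

The Ackermann functions are $A_1(t)=2t$ and $A_{j+1}(t)=A_j^{(t)}(1)$, where the superscript denotes iteration. They are nondecreasing in $j$ and $t$. Set
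$$a(j)=A_j(3),\qquad \alpha(d)=\min\{j:a(j)\ge d\}.$$
The sequence $a(j)$ begins $6,8,16,65536$. Since $A_j(2)=4$, we have $a(j+2)=A_j(a(j+1))$. In particular $a(j+1)\ge2^{a(j)}$ for $j\ge3$.

The $p$-homogeneous functions form an eigenspace of the Laplacian of the cube, and the closest earlier work concerns their nodal domains. Bıyıkoğlu et al. [2] found eigenfunctions with connected positive and negative sets for $p\le n/2$. Valyuzhenich and Vorob'ev [13] reached about $2n/3$, and He and Zhao [7] reached $n-2$. Every positive domain contains a local maximum, but one domain may contain many. Indeed, Theorem 3 shows that for $p=n-2$ a positive fraction of the cube always consists of local maxima. On surfaces, eigenfunctions with few critical points were constructed in [8]. We know of no earlier study of $\mu(n,d)$.

Three elementary operations will be used.

**Lemma 1** (a) Given $f$ and $f'$, for all small $\varepsilon>0$ each local maximum of $f+\varepsilon f'$ is a local maximum of $f$, and has no neighbour with equal $f$ and larger $f'$.

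(b) A unit can be added to a network without changing its degree or increasing its number of local maxima or of local minima.

(c) If $f$ has $M$ local maxima and $M'$ local minima, its product with $e\ge1$ new bits has at most $2^{e-1}(M+M')$ of each.

*Proof.* Part (a) holds because the cube is finite. For (b), add $\varepsilon u_{n+1}u_1\cdots u_d$ and apply (a) to both signs of the function. For (c), freeze the new bits; what remains is $f$ or $-f$. ∎

By (a), a generic perturbation removes all ties without creating fixed points. Thus $\mu(n,d)$ is attained by a network in which no field ever vanishes.

## 3 CONSTRUCTIONS

Both constructions use two bits $c_1,c_2$ to switch between two functions, through the factors $(c_1+c_2)/2$ and $(c_1-c_2)/2$. This device is known; see [13]. We write $\beta=c_1c_2$ for the position of the switch. Each construction first confines the local maxima to a plateau and then tilts the plateau.

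### 3.1 MODERATE DEGREE

**Theorem 1** If $n\ge2d+2$, then $\mu(n,d)=1$ for even $d$ and $\mu(n,d)=2$ for odd $d$.

*Proof.* It suffices to find, for each odd $p=2r+1$, a $p$-homogeneous function of $2p$ bits with one local maximum. Being odd, it also has one local minimum. Lemma 1(b,c) then gives the upper bounds. For odd $d$ we have $f(-u)=f(u)$, so two fixed points are necessary.

Take bits $c_1,c_2$ and $r$ quadruples $x^l=(x^l_1,\dots,x^l_4)$. Put
$$U=\frac{c_1+c_2}{2}\prod_l x^l_1x^l_3,\qquad V=\frac{c_1-c_2}{2}\prod_l x^l_2x^l_4,\qquad f_0=U+V.$$
Then $f_0=\pm1$, and the two ways of changing $\beta$ give opposite values of $f_0$. The local maxima therefore form the set $P_0=\{f_0=1\}$, on which $(\beta,x)$ are free coordinates. Within $P_0$ one may always change $\beta$. One may flip an even-numbered bit when $\beta=1$, and an odd-numbered bit when $\beta=-1$. On $P_0$, the functions $U$ and $V$ are the indicators of $\beta=1$ and $\beta=-1$.

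Consider the quadratic form familiar from [5],
$$Q=\tfrac12(x_1x_2+x_2x_3+x_3x_4-x_4x_1),$$
and write $Q_l=Q(x^l)$. One or three of its four terms are negative, so $Q=\pm1$. Each term contains one odd-numbered and one even-numbered bit. Hence $f_1=f_0\sum_lQ_l$ is $p$-homogeneous.

If $Q_l=-1$, then two cyclically adjacent bits each occur in two negative terms. One of them can be flipped within $P_0$, which makes $Q_l=1$. So the local maxima of $f_0+\varepsilon f_1$ lie in
$$P_1=\{f_0=Q_1=\dots=Q_r=1\},$$
on which that function is constant.

The eight solutions of $Q=1$ form a cycle, traversed from $\mathbf 1=(1,1,1,1)$ by flipping $x_1,x_2,x_3,x_4$ twice in that order. Under the permitted moves, the pairs $(\beta,x^l)$ form a cycle of length 16. We claim that every function of $(\beta,x^l)$ agrees on $P_1$ with a $p$-homogeneous function.

- Each term of $Q$ is negative on exactly one antipodal pair of the 8-cycle, so the four terms span its even functions. Their products with $U$ and $V$ are $p$-homogeneous and span all functions even in $x^l$.
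- The four bits $x_i$ span the odd functions on the 8-cycle, and hence so do the cubic monomials $x_1x_2x_3x_4\cdot x_i$. These monomials and the $c_1c_2x_i$ span all functions odd in $x^l$. Multiplication by $\prod_{l'\ne l}Q_{l'}$ makes them $p$-homogeneous without changing them on $P_1$.

This proves the claim. Let $\theta$ be the distance along the 16-cycle to the pair $\{(\pm1,\mathbf 1)\}$. Choose a $p$-homogeneous $f_2$ that equals
$$U-\sum_{l=1}^r2^l\,\theta(\beta,x^l)$$
on $P_1$. If some $x^l\ne\mathbf 1$, take the largest such $l$ and make a move that reduces $\theta(\beta,x^l)$. This gains $2^l$, leaves the higher terms at zero, and loses at most $2^l-1$ in the remaining terms. If every $x^l=\mathbf 1$, then $\beta=1$ is better than $\beta=-1$. By Lemma 1(a), $f_0+\varepsilon f_1+\varepsilon'f_2$ has just one local maximum for small $\varepsilon'>0$. ∎

Changing the signs of some units moves the fixed point to any prescribed state.

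### 3.2 HIGH DEGREE

**Theorem 2** If $j\ge1$ and $k\ge2j+160$, then
$$\mu(n,d)\le\max\{2,\ 2^{\,d+1-a(j)}\}.$$

When $k$ is small, $f$ is the parity of all the bits times a polynomial of low degree. A bit can move along a plateau of $f$ only if it reverses the sign of that polynomial. We arrange, as in the puzzle of the Chinese rings, that each bit can do so when certain earlier bits are suitably set. We then find a potential of bounded degree that solves the puzzle from every position.

*Registers:* Let $m\ge2$ be a power of two, and let $r^1,\dots,r^m\in\{-1,1\}^m$ be the rows of a Hadamard matrix. A *decoder* of size $m$ has $2m$ *code bits* $h,h'\in\{-1,1\}^m$ and outputs
$$\delta_i=\langle r^i,h\rangle\langle r^i,h'\rangle/m^2,\qquad 1\le i\le m.$$
These are 2-homogeneous, and $\sum_i|\delta_i|\le1$ by Cauchy–Schwarz. The decoder *shows* $i$ if $h=h'=r^i$, in which case $\delta_i=1$.

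A *register* of size $m$ is a decoder together with *position bits* $z_1,\dots,z_{m-1}$. We adjoin the constants $z_0=1$ and $z_m=-1$. The register *points to* $i$ if $z_{i-1}=1$ and $z_i=-1$.

Consider a rooted tree in which each internal node carries its own register, of size equal to its number of children. The *path* to a node of depth $e$ is the list $(v_1,i_1),\dots,(v_e,i_e)$ of the registers at its proper ancestors and the child taken at each.

**Definition 2** A *scheme* consists of such a tree, a linear order on its registers, and some further *idle* bits. Every bit is assigned a node, called its *port*. No node is the port of more than 12 bits. If a bit belongs to a register $v$, all registers on the path to its port must precede $v$.

**Lemma 2** For every $N'\le12a(j)$ there is a scheme of depth at most $j+2$ with exactly $N'$ bits.

*Proof.* We grow the tree from its root, ordering the registers by their time of creation. Call a node *spare* if it is not yet a port. Given $t$ spare nodes, we may *branch* at any leaf: attach a register of size $m\in[2t,4t)$, and assign its $3m-1<12t$ bits to those spare nodes. The $m$ new leaves are spare.

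Given $t$ spare nodes and a leaf, we claim that at least $A_i(t)$ spare nodes can be obtained by growing at most $i$ levels below that leaf. For $i=1$, branch once. For $i+1$, branch once and apply the case $i$ below $t$ of the new leaves in succession. The number of spare nodes is then successively at least $A_i(1),A_i^{(2)}(1),\dots,A_i^{(t)}(1)=A_{i+1}(t)$.

Two branchings from the root give at least four spare nodes, so depth $j+2$ suffices for $a(j)$ of them. Stop this process before the first register that would bring the number of bits above $N'$. Make up the shortfall with idle bits, using the ports intended for that register. If there is no such register, use the final spare nodes as ports. ∎

*Permitted moves:* Put $D=j+2$ and $K=2D+18$. Fix a scheme as in Lemma 2 with $N'\ge5K$. At least $N'/5\ge K$ of its bits are position bits or idle bits.

Adjoin a *selector*, made of two decoders whose size $m_0$ is the least power of two with $m_0^2>D$. It has $4m_0<8\sqrt{D+1}\le K$ bits. Assign distinct pairs of indices to the depths $e=0,\dots,D$, and let $\sigma_e$ be the product of the corresponding two outputs. Then $\sum_e|\sigma_e|\le1$. The selector *shows* $e$ when its decoders show the pair assigned to $e$.

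Let $x\in\{-1,1\}^N$ list the bits of the scheme and the selector. For a node $\omega$ with path $(v_1,i_1),\dots,(v_e,i_e)$, put
$$\pi_\omega=\sigma_e\,\delta^{v_1}_{i_1}\cdots\delta^{v_e}_{i_e}.$$
Choose a set $Y_\omega$ of exactly $K-4-2e\ge14$ bits. It contains the bits whose port is $\omega$. If $e\ge1$, it also contains the bits $z_{i_e-1},z_{i_e}$ of $v_e$, omitting constants. Its other members are arbitrary position or idle bits. No bit of $Y_\omega$ occurs in $\pi_\omega$, so
$$B(x)=\sum_\omega\pi_\omega\,x_{Y_\omega}$$
is $K$-homogeneous.

By induction on depth, the absolute values of the products $\delta^{v_1}_{i_1}\cdots\delta^{v_e}_{i_e}$ sum to at most one over the nodes of depth $e$. Hence $\sum_\omega|\pi_\omega|\le1$ and $|B|\le1$.

Call $\omega$ *open* if the selector shows $e$ and each $v_l$ shows $i_l$. Then $\pi_\omega=1$ and all other terms vanish. Thus $|B|=1$, and flipping any bit of $Y_\omega$ reverses the sign of $B$.

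Define a graph $\mathcal G$ on the pairs $(\beta,x)$ for which $\beta=1$ or $|B(x)|=1$. Its edges are the following flips:

- $\beta$, when $|B(x)|=1$;
- a selector bit, when $\beta=1$;
- a bit of $Y_\omega$, when $\beta=-1$ and $\omega$ is open.

**Lemma 3** There is a polynomial $\Theta(\beta,x)$ of degree at most 6 with exactly one local maximum on $\mathcal G$.

*Proof.* We list some *faults*. Each is a conjunction of at most three literals and *blames* one bit.

1. In a given register, $z_{i-1}=-1$ and $z_i=1$. This blames $z_i$.
2. A given register points to $i$, and a given code bit of it differs from the corresponding entry of $r^i$. This blames that code bit.
3. A given idle bit is $-1$. This blames that bit.
4. A given register points to $i\ge2$. This blames $z_{i-1}$.

Faults of types 1 and 2 come first, register by register in increasing order, with type 1 before type 2 in each register. Those of type 3 come next. Those of type 4 come last, with the registers in *decreasing* order. A register free of types 1 and 2 points to a unique index and shows it.

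Give every bit a *target*, depending on the state.

- An idle bit has target $1$.
- A code bit of a register has as target its entry of $r^i$, where $i$ is least with $z_i=-1$.
- For a register $v$, find the first fault present among later registers and idle bits. If the path to the port of the blamed bit contains $(v,i)$, put $J_v=i$. Otherwise, or if there is no such fault, put $J_v=1$. The target of the bit $z_l$ of $v$ is $1$ if $z_{l-1}=1$ and $l<J_v$, and is $-1$ otherwise.
- For the selector, find the first fault present overall. Let $(v_1,i_1),\dots,(v_e,i_e)$ be the path to the port of the blamed bit. The target is to show the least $l$ for which $v_l$ does not point to $i_l$, or to show $e$ if there is none. When no fault is present, the target is to show 0.
- The target of $\beta$ is $-1$ if a fault is present and the whole selector is on target, and is $1$ otherwise.

Number the bits $y_1,y_2,\dots$ in the following order: $\beta$, the selector, the registers in increasing order, and the idle bits. Within a register, put the code bits first and then $z_{m-1},\dots,z_1$. Each target depends only on bits with larger numbers.

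Each target is also a decision list [11] of width at most 5. That is, it is the output attached to the first true member of a list of conjunctions of at most five literals, the last conjunction being empty. For position bits, test $z_{l-1}=-1$ and then list the relevant faults. For the selector, precede each fault by its conjunctions with the single literals that prevent $v_1,v_2,\dots$ from pointing as required. For $\beta$, precede each member of the selector's list by its conjunctions with the single literals that put the selector off target.

Weighting the conjunctions by decreasing powers of two, with the signs of their outputs, expresses the target of $y_i$ as the sign of a polynomial $q_i(y_{i+1},y_{i+2},\dots)$. This polynomial has degree at most 5 and takes nonzero integer values. Put
$$\Theta=\sum_iW^iy_iq_i$$
with $W$ large. Flipping an off-target $y_i$ gains at least $2W^i$ in term $i$, leaves later terms unchanged, and alters earlier terms by $O(W^{i-1})$. So it increases $\Theta$.

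Now let $(\beta,x)$ be a local maximum on $\mathcal G$. The selector is on target. Otherwise we could improve by flipping $\beta$ if $\beta=-1$, or a selector bit if $\beta=1$.

Suppose a fault is present. Let the first one blame $y$, and let the port $\omega$ of $y$ have path $(v_1,i_1),\dots,(v_e,i_e)$. The bit $y$ is off target. This is immediate for types 1 and 3. For type 2 it holds because the register has no fault of type 1. For type 4 it holds because later registers and idle bits have no faults, so that $J_v=1$.

By the ordering of faults and Definition 2, each $v_l$ is free of types 1 and 2, and $J_{v_l}=i_l$. There are two cases.

- Every $v_l$ points to $i_l$. Then $\omega$ is open and $y\in Y_\omega$.
- Some first $v_l$ points to $i\ne i_l$. Then the node $\omega'$ with path $(v_1,i_1),\dots,(v_{l-1},i_{l-1}),(v_l,i)$ is open. If $i<i_l$, the bit $z_i$ of $v_l$ is off target. If $i>i_l$, the bit $z_{i-1}$ is off target. The bit in question belongs to $Y_{\omega'}$.

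In either case an open node permits an off-target bit to flip. If $\beta=-1$, that flip improves $\Theta$. If $\beta=1$, then $\beta$ is off target and may be flipped, since $|B|=1$. Both contradict local maximality.

Hence no fault is present. Every register points to and shows 1, the idle bits are $1$, and the selector shows 0. Finally $\beta=1$, since otherwise it could be flipped to its target. This determines the state. ∎

It remains to realise $\Theta$ by a homogeneous function.

*Proof of Theorem 2.* Let $R$ be a set of $K$ bits of $x$ containing the selector, and put
$$F(c,x)=x_1\cdots x_N\left(\frac{c_1+c_2}{2}\,x_R+\frac{c_1-c_2}{2}\,B(x)\right).$$
This function is $(N-K+1)$-homogeneous, and $|F|\le1$. For either sign $\tau$, the map $(c,x)\mapsto(c_1c_2,x)$ is a bijection from $\{F=\tau\}$ onto the vertices of $\mathcal G$. Each edge of $\mathcal G$ lifts to an edge of the cube within $\{F=\tau\}$.

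By Theorem 1 there is a 7-homogeneous function $b(s)$ of 14 new bits whose only local maximum is $\mathbf 1$ and whose only local minimum is $-\mathbf 1$. After a small generic perturbation, $b$ is nowhere zero.

If $|F|<1$, then $c_1\ne c_2$, and flipping $c_1$ or $c_2$ produces both of the values $F=\pm1$. Consequently every local maximum of $bF$ has
$$(s,F)=(\mathbf 1,1)\quad\text{or}\quad(s,F)=(-\mathbf 1,-1).\tag{1}$$

Since $\Theta(c_1c_2,x)$ has degree at most 7, we can write $F\Theta=\sum_{|l|\le7}G_l$, with $G_l$ homogeneous of degree $N-K+1+l$. Define
$$f=b(s)F+\varepsilon\sum_{|l|\le7}s_1\cdots s_{7-l}\,G_l.$$
This is $p$-homogeneous with $p=N-K+8$, on $N+16=p+K+8$ units. For small $\varepsilon$ its local maxima satisfy (1).

On $\{s=\mathbf 1,F=\tau\}$ we have $\tau f=b(\mathbf 1)+\varepsilon\Theta$. By Lemma 3, $\tau f$ has at most one local maximum in that set. Taking $\tau=1$ handles the first case of (1). Reversing all bits carries the second case to $\tau=(-1)^p$. Thus $f$ has at most two local maxima. It also has at most two local minima, because $c\mapsto-c$ reverses its sign.

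For $d\ge160$, carry out the construction with $\alpha(d)$ in place of $j$, so that $K=2\alpha(d)+22$. Take $N=d+K-7$. Then
$$5K\le d-7\le N'\le2d\le12a(\alpha(d)),$$
as required. The resulting network has degree $d$ and $k=2\alpha(d)+30$. For $d<160$, use the networks of Theorem 1.

By Lemma 1(b), whenever $d\le a(j)$ and $k\ge2j+160$ there is a network with at most two local maxima and at most two local minima. If $d>a(j)$, start from such a network of degree $a(j)$ and apply Lemma 1(c) with $e=d-a(j)$. This preserves $k$ and gives the stated bound. ∎

## 4 OBSTRUCTIONS

Each level of the tree above cost two units of $k$ and gained one level of the Ackermann hierarchy. We now show that no network improves on this rate.

### 4.1 MULTILINEAR FORMS

A *form of order $r$* is a real $r$-linear function of $r$ sequences that depends on finitely many coordinates. Its norm is the supremum of its absolute value over arguments with entries in $[-1,1]$. The truncation $\Lambda^{[s]}$ of a form $\Lambda$ sets all coordinates beyond $s$ to zero in every argument.

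The next lemma is a finite, quantitative version of the theorem of Bogdanowicz [3] and Pełczyński [10] that a bounded multilinear form on $c_0$ is the norm limit of its truncations. Causey and Dilworth [4] found the rate of two arguments per level for the ordinal indices of tensor powers of $c_0$. Inequality (2) below is essentially their Proposition 2.3(iv,v).

**Lemma 4** Let $j\ge0$ and $t\ge\max\{65,2j+1\}$ be integers. For any family of at most $t$ forms of order $2j$ and norm at most one, there is an integer $s\ge t$ with $8^s\le A_{j+3}(t^7)$ such that every $\Lambda$ in the family satisfies
$$\|\Lambda^{[8^s]}-\Lambda^{[s]}\|\le1/t.$$

*Proof.* We use induction on $j$. For $j=0$ the forms are constants, and $s=t$ works.

Let $j\ge1$. Fix a form and one of its argument positions. Let $\gamma(J)$ be the norm of the form when all the other arguments must be supported in $J$. For disjoint sets $J_1,J_2,\dots$ we claim
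$$\sum_r\gamma(J_r)^2\le2.\tag{2}$$

Choose extremal arguments $x^{l,r}$ supported in $J_r$, where $l$ ranges over the other positions. They leave a linear functional $\phi_r$ with $\|\phi_r\|_1=\gamma(J_r)$. Given signs $\xi_r$, choose random signs $\xi_{l,r}$, independently for different $r$ and uniformly subject to $\prod_l\xi_{l,r}=\xi_r$. Substitute $\sum_r\xi_{l,r}x^{l,r}$ in position $l$ and take expectations. The cross terms vanish, so $\|\sum_r\xi_r\phi_r\|_1\le1$.

Now average over the $\xi_r$. Khintchine's inequality $\mathbb E|\sum\xi_rb_r|\ge(\frac12\sum b_r^2)^{1/2}$ [12] and Minkowski's inequality give
$$\sqrt2\ \ge\ \sum_i\Big(\sum_r\phi_{r,i}^2\Big)^{1/2}\ \ge\ \Big(\sum_r\|\phi_r\|_1^2\Big)^{1/2}.$$
This is (2).

Put $t_0=t$, $t_r=A_{j+2}(t_{r-1}^{35})$ and $J_r=(t_{r-1},t_r]$, for $r\le R=32t^6$. There are fewer than $t^2$ choices of a form and a position. By (2), some $r$ has $\gamma(J_r)\le1/(4t^2)$ for all of them.

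Let $\tau=t_{r-1}$. Split each argument into its *head*, supported on the first $\tau$ coordinates, and its *tail*. Expand each form accordingly.

There are $2j+1\le t$ terms with at most one head. Truncated at or before $t_r$, each has norm at most $1/(4t^2)$. Together they contribute at most $1/(2t)$ to the difference of two such truncations.

Group the remaining terms by the positions of their first two heads, and expand those two heads in coordinates. This gives at most $\binom{2j}{2}\tau^2\le\tau^4/2$ terms per form. Each is a product of two head coordinates and a form of order $2j-2$ with norm at most one. Apply the induction hypothesis to all these forms, with $\tau^5$ in place of $t$. It gives $s\ge\tau^5$ with $8^s\le t_r$, for which these terms contribute at most $\tau^4/(2\tau^5)\le1/(2t)$.

Finally, $y^{35}\le A_{j+2}(y)$ for $y\ge65$. Hence
$$t_R\le A_{j+2}^{(2R)}(t)\le A_{j+3}(2R+t)\le A_{j+3}(t^7).\qquad∎$$

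### 4.2 TRAPPED TRAJECTORIES

**Theorem 3** There is an absolute constant $C$ such that, for all $1\le d<n$,
$$\mu(n,d)\ge2^{\,n-a(\lceil k/2\rceil+C)}.$$

We shall find many initial states from which only a bounded set of units can ever flip. Ordering coordinates by influence is borrowed from the regularity theory of polynomial threshold functions [6]. We use two standard hypercontractive inequalities.

- For the uniform measure, a homogeneous $h$ of degree at most $k$, and $2\le r'\le r$, one has $\|h\|_r\le\big(\frac{r-1}{r'-1}\big)^{k/2}\|h\|_{r'}$ [9, Chapters 9 and 10].
- For independent bits taking each value with probability at least $1/4$, and any $h$ of degree at most $k$, one has $\mathbb Eh^4\le36^k(\mathbb Eh^2)^2$ [9, Theorem 10.21].

*Proof.* If $k=0$ or $f=0$, at least half the states are fixed. Otherwise put $g=u_1\cdots u_nf$, which is $k$-homogeneous. Let $\partial_ig$ denote its derivative as a multilinear polynomial. Then
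$$|\partial_ig(u)|=\tfrac12\,|f(u)+f(u^{(i)})|.\tag{3}$$

Let $j=\lceil k/2\rceil$, let $C_0$ be a sufficiently large absolute integer, and set
$$M=8^k,\qquad\varepsilon=2^{-k}/12,\qquad\eta=(3\varepsilon/M)^2,$$
$$t=(2k)^{C_0k},\qquad T=A_{j+3}(t^7),\qquad q=T^2,\qquad L=kq^kM^2/\varepsilon^2.$$
Then $T\le L\le T^{2k+1}\le2^T$. We first show that there are at least $2^{n-2^T}$ fixed points, and for this we may assume $n>L$.

Normalise so that $\|g\|_q=1$. Since $\sum_i\|\partial_ig\|_2^2=k\|g\|_2^2\le k$, we can order the coordinates so that $\|\partial_ig\|_2^2\le k/i$.

*The initial state:* For a state $v$, let $\nu_v$ be the law obtained by flipping each of its bits independently with probability $1/4$. Let
$$V=\{v:\ |g(v)|\ge\tfrac12,\ \ \mathbb E_{\nu_v}g^2\le M^2\}.$$
Since $\|g\|_{2q}\le3^{k/2}$, the Paley–Zygmund inequality applied to $|g|^q$ shows that the first condition has uniform probability at least $\frac12 3^{-kq}$. By Jensen's and Markov's inequalities, the second fails with probability at most $M^{-q}$. So $|V|\ge4^{-kq}2^n$.

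Choose $v$ uniformly from $V$, and then $u$ according to $\nu_v$. Write $\mathbb P$ for this experiment. As $\sum_v\nu_v(u)=1$, the law of $u$ has density at most $4^{kq}$ relative to the uniform measure.

By homogeneity, $|\mathbb E_{\nu_v}g|=2^{-k}|g(v)|\ge6\varepsilon$. Cauchy–Schwarz gives $6\varepsilon\le3\varepsilon+M\,\nu_v(|g|\ge3\varepsilon)^{1/2}$, and therefore
$$\mathbb P(|g(u)|\ge3\varepsilon)\ge\eta.\tag{4}$$

*Distant coordinates:* Under the uniform measure, hypercontractivity bounds the probability of $|\partial_ig|>\varepsilon$ by
$$\big(kq^k/(i\varepsilon^2)\big)^{q/2}=M^{-q}(L/i)^{q/2}.$$
So the states at which $|g|>M$, or at which $|\partial_ig|>\varepsilon$ for some $i>L$, have measure at most $(L+1)M^{-q}$.

Let $Z$ consist of the states obtained from these by changing at most $T$ of the first $L$ coordinates. The density bound gives
$$\mathbb P(u\in Z)\le(L+1)^{T+1}2^{-kq}\le\eta/100.\tag{5}$$

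If $|g(u)|\ge3\varepsilon$ and $u\notin Z$, then $|\partial_ng(u)|\le\varepsilon$. By (3), $f\ge\varepsilon$ at one of $u$ and $u^{(n)}$. The probabilities of these two states differ by a factor of at most 3. Hence (4) and (5) imply
$$\mathbb P(f(u)\ge\varepsilon)\ge\eta/5.\tag{6}$$

*Intermediate coordinates:* Condition on $v$, and put $I_i=\mathbb E_{\nu_v}(\partial_ig)^2$. Expanding $g$ in products of the orthonormal variables $(u_i-v_i/2)/\sqrt{3/4}$ gives $\sum_iI_i\le\frac43kM^2$.

Reorder the first $L$ coordinates by decreasing $I_i$; this does not affect $Z$. For $i\le L$ we have $I_i\le2kM^2/i$. The fourth-moment inequality yields
$$\nu_v(|\partial_ig|>\varepsilon)\le\Gamma/i^2,\qquad\Gamma=4k^2\,36^k(M/\varepsilon)^4.$$

Let $\mathcal C_s$ be the subcube of states agreeing with $u$ beyond coordinate $s$. Let $E$ be the event that $|\partial_ig|>\varepsilon$ somewhere on $\mathcal C_s$, for some $s\ge t$ and some $i$ with $8^s<i\le L$. Each assignment of the first $s$ bits has $\nu_v$-probability at least $4^{-s}$. Therefore
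$$\mathbb P(E)\le\sum_{s\ge t}4^s\sum_{i>8^s}\frac{\Gamma}{i^2}\le2^{1-t}\Gamma\le\eta/100.\tag{7}$$

By (5)–(7), with probability at least $\eta/10$ we have $f(u)\ge\varepsilon$, $u\notin Z$, and $E$ fails. Fix such a pair $(v,u)$.

*Near coordinates:* The multilinear polynomial
$$P(z)=g\big(u_1(1-2z_1),\dots,u_T(1-2z_T),u_{T+1},\dots,u_n\big)$$
is bounded in absolute value by $M$ on $[0,1]^T$, because $u\notin Z$. Write
$$P(z)=P(0)+\sum_{l=1}^k\Lambda_l(z,\dots,z),$$
with $\Lambda_l$ a symmetric form of order $l$.

For $z^1,\dots,z^l\in[0,1]^T$, the number $l!\,\Lambda_l(z^1,\dots,z^l)$ is the coefficient of $y_1\cdots y_l$ in $P(\sum_i y_iz^i)$. This last polynomial is bounded by $M$ on $[0,1/k]^l$. Markov's inequality for derivatives bounds the derivative of a polynomial of degree at most $k$ on $[0,1/k]$ by $2k^3$ times its supremum norm. Applying it in each variable, and splitting general arguments into positive and negative parts, gives $\|\Lambda_l\|\le(4k^3)^kM$.

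Divide the $\Lambda_l$ by this bound, and raise their orders to $2j$ by multiplying by the first coordinates of extra arguments. Since $t\ge k(4k^3)^kM/\varepsilon$, Lemma 4 supplies $s\ge t$ with $8^s\le T$ such that
$$|P(z)-P(z_1,\dots,z_s,0,\dots,0)|\le\varepsilon$$
for every $z\in\{0,1\}^T$ supported on the first $8^s$ coordinates.

*Counting:* It follows that $|\partial_ig|\le\varepsilon$ throughout $\mathcal C_s$ for every $i>s$. For $i\le8^s$ this is implied by the last display. For $8^s<i\le L$ it holds because $E$ fails, and for $i>L$ because $u\notin Z$.

Along a trajectory from $u$ we always have $f\ge\varepsilon$. By (3), any flip of a unit $i$ then requires $|\partial_ig|>\varepsilon$. So the trajectory stays in $\mathcal C_s$, and some fixed point agrees with $u$ beyond coordinate $L$.

By the density bound, at least $(\eta/10)4^{-kq}2^n$ states $u$ have this property. Each fixed point accounts for at most $2^L$ of them. The number of fixed points is thus at least
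$$(\eta/10)\,4^{-kq}\,2^{n-L}\ge2^{n-2^T}.$$

Finally, $a(i)$ grows at least as fast as a tower of twos. So $a(i+1)>t^7$ for $i=j+C_1$, where $C_1\ge3$ is an absolute constant. Then
$$2^T\le A_{j+2}(T)=A_{j+3}(t^7+1)\le A_i(a(i+1))=a(i+2).\qquad∎$$

**Corollary 1** There is an absolute constant $C'$ such that
$$\mu(n,d)\le2\quad\text{if } n\ge d+2\alpha(d)+161,$$
$$\mu(n,d)\ge2^n/n\quad\text{if } d<n\le d+2\alpha(d)-C'.$$

*Proof.* The first assertion is Theorem 2 with $j=\alpha(d)$. In the second case, for $C'$ large, we have $\alpha(d)\ge5$ and $\lceil k/2\rceil+C\le\alpha(d)-2$. Since $2^{a(\alpha(d)-2)}\le a(\alpha(d)-1)<d<n$, Theorem 3 gives the result. ∎

## 5 CONCLUSION

Over almost the whole range of degrees, homogeneity forces at most one fixed point besides a prescribed memory. *The number of units needed for a network of degree $d$ to have at most two fixed points is $d+2\alpha(d)+O(1)$.* For large fixed $k=n-d-1$ and $n\to\infty$, Theorems 2 and 3 place the least possible fraction of fixed states between $2^{-a(\lceil k/2\rceil+C)}$ and $2^{-a(\lfloor k/2\rfloor-80)}$.

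Two matters are left open. For even $d$, a single fixed point has been obtained only when $n\ge2d+2$, and we have not decided whether the minimum is one or two between the transition and that value. The constructions also use interactions of widely different sizes, and we do not know how few fixed points are possible with polynomially bounded integer weights.
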